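\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Nats}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\ltot}{\ell^{\mathrm{tot}}}

\begin{document}
\pagestyle{plain}
\title{Asymptotically Sharp Lifetime Burstiness Bound for Independent Flows with Arbitrary Periods and Packet Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Time-sensitive networks carry many periodic flows, and the resources they need depend on the largest burst that these flows ever produce together. For $n$ flows with independent uniform phases, equal periods and unit packets, Tabatabaee, Bouillard and Le Boudec bound the probability that this burst exceeds $x\sqrt n$ by about $ne^{-2x^2}$. We keep their assumption on the phases, but remove both homogeneity assumptions and the dependence on $n$. Let $\sigma^2$ be the sum of the squared packet sizes, and let $N\geq1$ be the mean number of periods in the network lifetime, weighted by these squares. For all sizes and periods and all $x\geq1$, a burst larger than $x\sigma$ occurs during the lifetime with probability at most $4(1+Cx^{-1/2})N^2x^2e^{-2x^2}$, where $C$ is an absolute constant. For each fixed integer $N$, this is asymptotically the exact worst case as $x\to\infty$, including the factor $4$. We also give a fully explicit bound. For a fixed violation probability and $N\to\infty$, it yields the burst $(1+o(1))\sigma\sqrt{(2/3)\log N}$, which is again optimal in the worst case.
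\end{abstract}

\section{Introduction}

Control and monitoring traffic in time-sensitive networks is largely periodic. Deterministic network calculus~\cite{LT} converts a bound on the burstiness of such traffic into delay and backlog guarantees. Without information on the phases, one has to provision for all flows sending at once. A \emph{quasi-deterministic} bound is less conservative: it holds throughout the life of the network, except for a set of phases of small probability.

Tabatabaee, Bouillard and Le Boudec~\cite{TBL} studied such bounds for independent uniform phases. Their main result, \cite[Theorem~1]{TBL}, concerns $n>1$ flows with equal periods and equal packet sizes $\ell$. It bounds the tail of the aggregate burstiness $B$, for $b<n\ell$, by
\begin{equation}\label{eq:source}
\P(B>b)\leq n\exp\Big(-2(n-1)\Big(\frac{\lfloor b/\ell\rfloor}{n-1}-\frac1n\Big)^2\Big),
\end{equation}
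which gives a burst of order $\ell\sqrt{n\log n}$. Unequal periods are treated there by adding the burstinesses of homogeneous groups. If all periods are distinct, as happens when the sources have free-running clocks, each group contains one flow and the deterministic bound comes back.

We extend~\eqref{eq:source} to arbitrary periods and packet sizes, and find the factor that replaces $n$. The resulting bounds need only two parameters: the Euclidean norm $\sigma$ of the packet sizes, and the lifetime $N$ measured in mean periods. For general periods, some dependence on the lifetime is unavoidable (Section~\ref{sec:model}).

For independent uniform phases, we prove the following.
\begin{enumerate}
\item First, we give a closed-form bound (Theorem~\ref{thm:closed}). The burstiness over the lifetime exceeds $x\sigma$ with probability at most
\[
\min\big\{(2+8Nx^2)^2e^{-2x^2},\ (2+18Nx^2)e^{-3x^2/2}\big\}.
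\]
The proof decouples the two ends of a burst, and controls each end with an auxiliary queue.
\item Second, for $N,x\geq1$, we obtain the bound $4(1+Cx^{-1/2})N^2x^2e^{-2x^2}$, with an absolute constant $C$ that we do not evaluate (Theorem~\ref{thm:sharp}). For equal periods and arbitrary sizes, the bound over an infinite lifetime is $8(1+Cx^{-1/2})x^2e^{-2x^2}$.
\item Last, we prove matching worst-case lower bounds (Theorem~\ref{thm:tight}). As $x\to\infty$, the factor $4N^2x^2$ is optimal for each fixed integer $N$, and so is $8x^2$ for equal periods. As $N\to\infty$ with a fixed violation probability, the burst given by the closed form is optimal to first order.
\end{enumerate}

Section~\ref{sec:model} defines the model, and Section~\ref{sec:related} reviews earlier work. The upper bounds are proved in Sections~\ref{sec:closed} and~\ref{sec:sharp}, and the lower bounds in Section~\ref{sec:tight}. Section~\ref{sec:num} gives numerical values.

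\section{Assumptions and Problem Statement}\label{sec:model}

We write $\Nats_n=\{1,\ldots,n\}$ and $[y]^+=\max(y,0)$. The fractional part of $y$ is $\fr y$, and $\|y\|$ is the distance from $y$ to the nearest integer.

\paragraph{Assumptions}
We work in the general model of~\cite{TBL}.
\begin{itemize}
\item[{\bf (A)}] Flow $f\in\Nats_n$ sends a packet of size $\ell_f>0$ at each time $(U_f+j)\tau_f$, $j\in\mathbb Z$, where $\tau_f>0$. The normalized phases $U_1,\ldots,U_n$ are independent and uniform on $[0,1)$.
\end{itemize}
Negative times are included only for convenience. Let $A[s,t)$ be the total size of the packets sent in $[s,t)$, and put $r=\sum_f\ell_f/\tau_f$ and $\ltot=\sum_f\ell_f$.

\paragraph{Problem Statement}
The aggregate burstiness over a lifetime $T$ is
\[
B_T=\sup_{0\leq s\leq t\leq T}\{A[s,t)-r(t-s)\},
\]
and $B=\sup_TB_T$ is the quantity in~\eqref{eq:source}. We want to bound the tail of $B_T$ in terms of
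\begin{equation}
\sigma^2=\sum_f\ell_f^2,\qquad N=\nu T,\qquad\text{where}\quad \nu=\sum_f\frac{w_f}{\tau_f},\quad w_f=\frac{\ell_f^2}{\sigma^2}.
\end{equation}
We call $T$ a \emph{hyperperiod} if it is an integer multiple of every $\tau_f$. If all periods equal $\tau$, then $T=\tau$ is a hyperperiod with $N=1$.

Our basic object is the stationary process
\[
X(t)=\sum_f\ell_f\fr{U_f-t/\tau_f}.
\]
It is left-continuous, has slope $-r$ between its upward jumps, and satisfies $X(t)-X(s)=A[s,t)-r(t-s)$ for $s\leq t$. For compact intervals $I,J$, let
\[
R(I,J)=\sup_{t\in J}X(t)-\inf_{s\in I}X(s).
\]
Then $B_T\leq R([0,T],[0,T])$, and $B=R([0,T],[0,T])$ if $T$ is a hyperperiod.

The lifetime cannot be ignored in general. If the frequencies $1/\tau_f$ are linearly independent over $\mathbb Q$, Kronecker's theorem shows that $X$ has infimum $0$ and supremum $\ltot$ on every half-line. Hence $B=\ltot$ for all phases. In particular, \eqref{eq:source} does not survive arbitrarily small perturbations of the periods.

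\section{Background and Related Works}\label{sec:related}

For identical flows, $B/(n\ell)$ is Kuiper's statistic~\cite{Kuiper}, for which Stephens~\cite{Stephens} gave exact finite-sample tail formulas. As $n\to\infty$, $B/\sigma$ converges in law to the range of a standard Brownian bridge $\beta$, and
\begin{equation}\label{eq:kuiper}
\P(\max\beta-\min\beta>x)=2\sum_{k\geq1}(4k^2x^2-1)e^{-2k^2x^2}\sim8x^2e^{-2x^2}
\end{equation}
as $x\to\infty$. The two-sided Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart} also gives a burst of order $\ell\sqrt n$. Thus the removal of $\log n$ for identical flows is classical, and we do not claim it. Hajek~\cite{Hajek} used the link with empirical processes to study the maximum backlog of identical periodic flows.

For unequal periods, Roberts and Virtamo~\cite{RV} and Norros et al.~\cite{NRSV} bound the backlog of the $\sum D_i/D/1$ queue. Their bounds concern one instant rather than a whole lifetime. The closest results for all times are \cite[Theorems~3 and~4]{TBL}. The former uses homogeneous groups, and the latter requires equal periods.

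General tools give part of the picture. Changing $U_f$ changes $B_T$ by at most $\ell_f$, so McDiarmid's inequality~\cite{McD} gives $\P(B_T>\E B_T+y\sigma)\leq e^{-2y^2}$. This has the right leading exponent, but the shift by $\E B_T$ costs a factor exponential in $x$ at level $x\sigma$. Growth of order $\sigma\sqrt{\log N}$ is familiar from random trigonometric polynomials~\cite{SZ}. Our aim is the exact prefactor and constants, uniformly over sizes and periods.

Several ingredients of our proofs are borrowed. Identity~\eqref{eq:path} is a form of the last-passage argument of Bene\v{s}~\cite{Benes,NRSV}, and~\eqref{eq:pk} follows the usual derivation of the Pollaczek--Khinchine formula. Exponential tilting was applied to expected suprema of Gaussian exponentials by Dieker and Yakir~\cite{DY}. The division of time into cells and the double-sum lower bound follow Pickands~\cite{Pickands}. Gaining a factor $1/x$ over a Chernoff bound goes back to Bahadur and Rao~\cite{BR}; Talagrand~\cite{Talagrand} did this for Hoeffding's inequalities.

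We also use two standard limit theorems. Donsker's theorem~\cite{Billingsley} states that the uniform empirical process converges in law to $\beta$. The Berry--Esseen inequality~\cite[Chapter~V]{Petrov} is needed in the following form. If independent centered variables are bounded by $\alpha$ in absolute value and their sum has variance $v>0$, then the distribution function of the sum is uniformly within $O(\alpha/\sqrt v)$ of that of $\mathcal N(0,v)$, with an absolute constant.

\section{Closed-Form Bound}\label{sec:closed}

We begin with a single flow. For $U$ uniform on $[0,1)$, define
\[
m(a)=\E e^{aU}=\frac{e^a-1}{a},\qquad M(a,u)=\big(1-\fr u+\fr u e^a\big)e^{-a\fr u}.
\]
Since $\fr{U-u}-U=\ind{U<\fr u}-\fr u$, we have, for all real $s,t$,
\begin{equation}\label{eq:two}
\E\, e^{a\fr{U-t}-a\fr{U-s}}=M(a,t-s).
\end{equation}
The first lemma is Hoeffding's bound $M(a,u)\leq e^{a^2/8}$~\cite{Hoeffding}, with its slack made explicit. For $a>0$ and $y=a/2$, put
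\[
p(a)=\frac1a-\frac1{e^a-1},\qquad
\gamma(a)=\frac{y^2}2-\log\frac{\sinh y}{y}-(y\coth y-1).
\]

\begin{lemma}\label{lem:one}
There is an absolute constant $c>0$ such that $c\min(a^2,a^4)\leq\gamma(a)\leq a^2/8$ for all $a>0$. Moreover, $\frac12-\frac a{12}\leq p(a)\leq\frac12$, and, with $z=a(\fr u-p(a))$,
\begin{equation}\label{eq:M}
M(a,u)=e^{a^2/8-\gamma(a)}(1+z)e^{-z}\leq e^{a^2/8-\gamma(a)}.
\end{equation}
\end{lemma}

\begin{proof}
We have $1-\fr u+\fr ue^a=m(a)(1+z)$ and
\[
\log m(a)-ap(a)=\log\frac{\sinh y}y+y\coth y-1,
\]
which gives~\eqref{eq:M}. The product $\sinh y/y=\prod_{k\geq1}(1+y^2/(\pi k)^2)$ and its logarithmic derivative give
\begin{equation}\label{eq:sinh}
0<\log\frac{\sinh y}y<\frac{y^2}6,\qquad 0<y\coth y-1<\frac{y^2}3.
\end{equation}
Hence $0<\gamma(a)<a^2/8$, and $p(a)=\frac12-\frac{y\coth y-1}{2y}$ lies in the stated range. Finally, $\gamma$ is continuous, $\gamma(a)\sim a^4/576$ at $0$, and $\gamma(a)\sim a^2/8$ at infinity. This gives $c$.\qed
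\end{proof}

From now on, $\theta>0$ is a parameter and $a_f=\theta\ell_f$. The next lemma controls one end of a burst.

\begin{lemma}[Maximal inequality]\label{lem:max}
Assume model {\bf (A)}. For every compact interval $J$ of length $\delta>0$ and either sign,
\[
\E\sup_{t\in J}e^{\pm\theta X(t)}\leq\Big(2+\frac{\theta^2\sigma^2\nu\delta}2\Big)\prod_fm(\pm a_f).
\]
\end{lemma}

\begin{proof}
Outside its jump times, $\ltot-X(-t)$ is the process $X$ built from the phases $\fr{-U_f}$. Almost surely no jump occurs at an endpoint of $J$, and $e^{-a}m(a)=m(-a)$. It therefore suffices to treat the plus sign. By stationarity, we take $J=[0,\delta]$.

\textbf{Step 1:} Let $y$ be a left-continuous path on $[0,\delta]$ with slope $-r$ between finitely many upward jumps. The function $t\mapsto\sup_{[t,\delta]}y$ is continuous and piecewise linear. Except at finitely many points, its slope is $-r$ where it equals $y(t)$, and $0$ elsewhere. So, for increasing $g\in C^1$,
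\begin{equation}\label{eq:path}
g\Big(\sup_{[0,\delta]}y\Big)=g(y(\delta))+r\int_0^\delta g'(y(t))\,\ind{y(u)\leq y(t)\ \forall u\in[t,\delta]}\,dt.
\end{equation}
Let $E_v=\{A[0,u)\leq ru\ \forall u\in[0,v]\}$, and let $\tilde\P$ have density $e^{\theta X(0)}/\prod_fm(a_f)$ with respect to $\P$. Apply~\eqref{eq:path} to $X$ with $g(y)=e^{\theta y}$. By stationarity,
\begin{equation}\label{eq:tilt}
\frac{\E\sup_Je^{\theta X}}{\prod_fm(a_f)}=1+\theta r\int_0^\delta\tilde\P(E_v)\,dv.
\end{equation}

\textbf{Step 2:} We compare the tilted flows with slower stationary ones. Write $m_f=m(a_f)>1$. Under $\tilde\P$ the phases are independent, and $U_f$ has density $e^{a_fu}/m_f\geq1/m_f$ on $[0,1)$. Let $V_f$ be the corresponding distribution function evaluated at $U_f$. Then the $V_f$ are independent and uniform under $\tilde\P$, and $m_fV_f\geq U_f$.

Consider the system of type {\bf (A)} with sizes $\ell_f$, periods $\tau'_f=m_f\tau_f$ and normalized phases $V_f$. Denote its arrivals by $A'$, its rate by $r'<r$, and expectation for this system by $\E'$. Each flow starts later and has a longer period, so $A'[0,u)\leq A[0,u)$ for all $u\geq0$. Thus $E_v$ implies the same event for $A'$, with the same rate $r$. Apply~\eqref{eq:path} to $y(t)=A'[0,t)-rt$, which has stationary increments, with $g$ the identity. We obtain
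\begin{equation}\label{eq:slow}
r\int_0^\delta\tilde\P(E_v)\,dv\leq(r-r')\delta+\E'\sup_{u\geq0}\{A'[0,u)-ru\}.
\end{equation}

\textbf{Step 3:} By time reversal, the last expectation equals $\E'W(0)$, where
\[
W(t)=\sup_{s\leq t}\{A'[s,t)-r(t-s)\}.
\]
This backlog process is stationary and bounded by $\ltot$. It decreases at rate $r$ while positive, and jumps by $\ell_f$ just after each arrival of flow $f$. Almost surely no two arrivals coincide. Since $\E'[W(1)^2-W(0)^2]=0$,
\[
2r\,\E'W(0)=\sum_f\E'\sum_{t}\big(2\ell_fW(t)+\ell_f^2\big),
\]
where the inner sum runs over the arrivals of flow $f$ in $[0,1)$.

Let $W_f(t)$ be the value of $W(t)$ when the packets of flow $f$ are moved to the times $t+j\tau'_f$, $j\in\mathbb Z$. That flow then has $\lfloor(t-s)/\tau'_f\rfloor$ packets in $[s,t)$, the least possible number, so $W_f(t)\leq W(t)$. Equality holds at the arrivals of flow $f$, and the process $W_f$ is independent of $V_f$. Consequently,
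\[
\E'\sum_tW(t)=\frac1{\tau'_f}\int_0^1\E'W_f(t)\,dt\leq\frac{\E'W(0)}{\tau'_f}.
\]
It follows that
\begin{equation}\label{eq:pk}
2(r-r')\,\E'W(0)\leq\sum_f\ell_f^2/\tau'_f.
\end{equation}

\textbf{Step 4:} We have $\theta(r-r')=\sum_fa_f(m_f-1)/\tau'_f$. As $m_f-1\geq a_f/2$, \eqref{eq:pk} gives $\theta\,\E'W(0)\leq1$. Also, $1/m(a)=\frac a2\coth\frac a2-\frac a2\geq1-\frac a2$, so
\[
\theta(r-r')=\sum_f\frac{a_f}{\tau_f}\Big(1-\frac1{m_f}\Big)\leq\sum_f\frac{a_f^2}{2\tau_f}=\frac{\theta^2\sigma^2\nu}2.
\]
Inserting these two bounds in~\eqref{eq:slow} and~\eqref{eq:tilt} finishes the proof.\qed
\end{proof}

Both ends of a burst depend on the same phases. The next lemma separates them for one flow. It rests on the fact that a maximum of exponentiated sawtooth functions is also a nonnegative linear combination of them.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $a>0$ and $e_t(u)=e^{a\fr{u-t}}$. Let $I_0,J_0\subset\mathbb R$ be finite and nonempty, and put $F=\max_{t\in J_0}\lambda_te_t$ and $G=\max_{s\in I_0}\mu_s/e_s$, with $\lambda_t,\mu_s>0$. For $U$ uniform on $[0,1)$,
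\[
\E[F(U)G(U)]\leq\frac{\max_{s\in I_0,t\in J_0}M(a,t-s)}{m(a)m(-a)}\;\E F(U)\,\E G(U).
\]
\end{lemma}

\begin{proof}
After merging terms, we may assume that the points of $J_0$ are distinct modulo $1$, and likewise for $I_0$. On the circle $\mathbb R/\mathbb Z$, the function $e_t$ solves $y'=ay$, except for a downward jump of size $e^a-1$ at $t$. Hence $F$ solves the same equation outside $J_0$, and at each $t\in J_0$ it drops by $c_t(e^a-1)$ for some $c_t\geq0$. The difference $F-\sum_tc_te_t$ is a continuous periodic solution of $y'=ay$, so it vanishes.

In the same way, using $y'=-ay$ and upward jumps, $G=\sum_sc'_s/e_s$ with $c'_s\geq0$. By~\eqref{eq:two}, $\E[FG]=\sum_{s,t}c_tc'_sM(a,t-s)$. On the other hand, $\E F=m(a)\sum_tc_t$ and $\E G=m(-a)\sum_sc'_s$.\qed
\end{proof}

The following proposition underlies both upper bounds.

\begin{proposition}\label{prop:main}
Assume model {\bf (A)}. For compact intervals $I,J$ of length $\delta>0$,
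\[
\E e^{\theta R(I,J)}\leq\Big(2+\frac{\theta^2\sigma^2\nu\delta}2\Big)^2\prod_fM_f,
\qquad M_f=\max_{s\in I,\,t\in J}M\Big(a_f,\frac{t-s}{\tau_f}\Big).
\]
\end{proposition}

\begin{proof}
Take finite nonempty sets $I_0\subset I$ and $J_0\subset J$, and let $F=\max_{J_0}e^{\theta X}$. Let $(U'_f)$ be an independent copy of the phases. For $0\leq f\leq n$, let $G_f$ be $\max_{I_0}e^{-\theta X}$ computed from $U'_1,\ldots,U'_f,U_{f+1},\ldots,U_n$.

Condition on all variables except $U_f$ and $U'_f$. After time is divided by $\tau_f$, $F$ and $G_{f-1}$ are functions of $U_f$ of the form in Lemma~\ref{lem:dec}, and $G_f$ is the second of these functions evaluated at $U'_f$. Therefore
\[
\E[FG_{f-1}]\leq\frac{M_f}{m(a_f)m(-a_f)}\,\E[FG_f].
\]
Iterate over $f$, use $\E[FG_n]=\E F\,\E G_0$, and bound both factors by Lemma~\ref{lem:max}. All the terms $m(\pm a_f)$ cancel. Finally, let $I_0$ and $J_0$ increase to dense sets containing the endpoints. Left-continuity and monotone convergence give the result.\qed
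\end{proof}

Put $\Gamma(x)=\sum_f\gamma(4x\ell_f/\sigma)$. By Lemma~\ref{lem:one}, $0\leq\Gamma(x)\leq2x^2$. In particular, this term may be dropped from the upper bounds below.

\begin{theorem}[Closed-form bound]\label{thm:closed}
Assume model {\bf (A)}. For all $T>0$ and $x>0$,
\[
\P(B_T>x\sigma)\leq\min\Big\{(2+8Nx^2)^2e^{-2x^2-\Gamma(x)},\ (2+18Nx^2)e^{-3x^2/2}\Big\}.
\]
If $T$ is a hyperperiod, the same bound holds for $\P(B>x\sigma)$.
\end{theorem}

\begin{proof}
It suffices to bound the tail of $R=R([0,T],[0,T])$. For $\theta=4x/\sigma$, Proposition~\ref{prop:main} and~\eqref{eq:M} give $\E e^{\theta R}\leq(2+8Nx^2)^2e^{2x^2-\Gamma(x)}$. Markov's inequality yields the first bound.

For any $\theta>0$, the Cauchy--Schwarz inequality, Lemma~\ref{lem:max} at $2\theta$, and~\eqref{eq:sinh} give
\[
\E e^{\theta R}\leq(2+2\theta^2\sigma^2N)\prod_f\frac{\sinh a_f}{a_f}\leq(2+2\theta^2\sigma^2N)\,e^{\theta^2\sigma^2/6}.
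\]
Markov's inequality with $\theta=3x/\sigma$ yields the second bound.\qed
\end{proof}

\begin{corollary}[Quasi-deterministic burst]\label{cor:burst}
Assume model {\bf (A)}, $N\geq1$ and $0<\varepsilon<1$. Let $h(y)=\log(2y\log y)$ and
\[
b=\sigma\sqrt{\min\big\{h(10N/\sqrt\varepsilon),\ \tfrac23h(14N/\varepsilon)\big\}}.
\]
Then $\P(B_T>b)\leq\varepsilon$. If $T$ is a hyperperiod, then $\P(B>b)\leq\varepsilon$.
\end{corollary}

\begin{proof}
For $y\geq10$, the number $z=h(y)$ lies in $[1,2\log y]$, so $ze^{-z}\leq1/y$. At $x^2=z$, the first bound of Theorem~\ref{thm:closed} is at most $(10Nze^{-z})^2$. At $x^2=2z/3$, the second is at most $14Nze^{-z}$.\qed
\end{proof}

\section{Asymptotically Sharp Bound}\label{sec:sharp}

The first prefactor in Theorem~\ref{thm:closed} is about $64N^2x^4$. We now gain two factors of order $1/x$. One comes from the duration of a large burst, which must be close to a half-integer number of periods for most flows. The other is the usual loss in Markov's inequality. For the former, we need an elementary estimate.

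\begin{lemma}\label{lem:tri}
Let $g\geq0$ be nonincreasing on $[0,\infty)$, and let $0<p\leq1/2$ and $d,L>0$. Then
\[
\int_0^L(L-v)\,g(\|vd-p\|)\,dv\leq\frac{L^2}{2p}\int_0^\infty g.
\]
\end{lemma}

\begin{proof}
By scaling, we may take $d=1$. By decomposing $g$ into its level sets, we may take $g$ to be the indicator of $[0,\rho]$. The case $\rho\geq p$ is trivial. Otherwise, we integrate the convex function $\chi(v)=[L-v]^+$ over the intervals $[j+p-\rho,j+p+\rho]$, $j\geq0$. The mean of $\chi$ on such an interval is at most its mean on the concentric interval $[j,j+2p]$. The latter intervals do not overlap, so the total is at most $(\rho/p)\int_0^\infty\chi=\rho L^2/(2p)$.\qed
\end{proof}

\begin{theorem}[Asymptotically sharp bound]\label{thm:sharp}
There is an absolute constant $C$ such that, in model {\bf (A)}, for all $T$ with $N\geq1$ and all $x\geq1$,
\begin{equation}\label{eq:sharp}
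\P(B_T>x\sigma)\leq4\Big(1+\frac C{\sqrt x}\Big)N^2x^2e^{-2x^2-\Gamma(x)/2}.
\end{equation}
If $T$ is a hyperperiod, then $\P(B>x\sigma)$ is at most twice the right-hand side.
\end{theorem}

\begin{proof}
All constants in $O(\cdot)$ are absolute. Put $b=x\sigma$, $\theta=4x/\sigma$, $\alpha=x^{-1/2}$, $\Gamma=\Gamma(x)$ and $p_f=p(a_f)$. Note that $a_f^2=16x^2w_f$. The \emph{weight} of a set of flows is the sum of their $w_f$.

\textbf{Step 1 (reductions):} By Theorem~\ref{thm:closed}, both probabilities are at most $100N^2x^4e^{-2x^2-\Gamma}$. By enlarging $C$, we may therefore assume that $x$ exceeds any given absolute constant. Call flow $f$ \emph{light} if $a_f\leq\alpha$. If the other flows have weight more than $\alpha$, then Lemma~\ref{lem:one} gives
\[
\Gamma\geq c\alpha^2\cdot16x^2\alpha=16c\sqrt x.
\]
In that case $100x^2e^{-\Gamma/2}\leq4$ for large $x$, and we are done. We may thus assume that the light flows have weight $\omega\geq1-\alpha$.

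\textbf{Step 2 (cells):} Divide $[0,T]$ into $K=\lceil Nx^{3/2}\rceil$ cells $I_k=[k\delta,(k+1)\delta]$, $0\leq k<K$, where $\delta=T/K$. Put $d_f=\delta/\tau_f$ and
\[
d=\sum_fw_fd_f=\frac NK\in\big[\tfrac12x^{-3/2},\,x^{-3/2}\big].
\]
Let $R_k=R(I_0,I_k)$. By stationarity and the union bound,
\begin{equation}\label{eq:union}
\P(B_T>b)\leq\sum_{k=0}^{K-1}(K-k)\,\P(R_k>b).
\end{equation}
If $T$ is a hyperperiod, we read cell indices modulo $K$ and get $\P(B>b)\leq K\sum_k\P(R_k>b)$.

Define
\[
z_{f,k}=\big[\|kd_f-p_f\|-d_f\big]^+,\qquad
\Pi_k=\exp\Big(-8(1-\alpha)x^2\sum_{f\text{ light}}w_fz_{f,k}^2\Big).
\]
For $s\in I_0$ and $t\in I_k$, we have $|\fr{(t-s)/\tau_f}-p_f|\geq z_{f,k}$. Also, $(1+z)e^{-z}\leq e^{-(1-\alpha)z^2/2}$ for $|z|\leq\alpha$, because $\log(1+z)\leq z-z^2/2+z^3/3$. Use this in~\eqref{eq:M} for the light flows, and $(1+z)e^{-z}\leq1$ for the others. Proposition~\ref{prop:main} gives
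\begin{equation}\label{eq:cell}
\E e^{\theta(R_k-b)}\leq H\Pi_k,\qquad H=(2+8x^2d)^2e^{-2x^2-\Gamma}.
\end{equation}
Since $x^2d\geq1/(2\alpha)$,
\begin{equation}\label{eq:H}
K^2H=(1+O(\alpha))\,64N^2x^4e^{-2x^2-\Gamma}.
\end{equation}

\textbf{Step 3 (sum over durations):} We show that
\begin{equation}\label{eq:sum}
\sum_{k=0}^{K-1}(K-k)\Pi_k\leq(1+O(\alpha))\,K^2\,\frac{\sqrt{2\pi}}{8x}.
\end{equation}
Put $\kappa=8(1-\alpha)\omega x^2$ and $g_f(z)=\exp(-\kappa([z-2d_f]^+)^2)$. For $v\in[k,k+1]$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Pi_k\leq\sum_{f\text{ light}}\frac{w_f}\omega e^{-\kappa z_{f,k}^2}\leq\sum_{f\text{ light}}\frac{w_f}\omega\,g_f(\|vd_f-p_f\|).
\end{equation}
As $d\leq\alpha/x$,
\begin{equation}\label{eq:g}
\sum_{f\text{ light}}\frac{w_f}\omega\int_0^\infty g_f\leq\frac{2d}\omega+\frac12\sqrt{\frac\pi\kappa}=(1+O(\alpha))\frac{\sqrt{2\pi}}{8x}.
\end{equation}
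Multiply~\eqref{eq:jensen} by $K-k\leq K+1-v$, integrate over $v\in[k,k+1]$, and sum over $k$. Lemma~\ref{lem:tri} with $L=K+1$ then gives~\eqref{eq:sum}, because $1/K\leq\alpha$ and $2p_f=1-O(\alpha)$ for light flows.

If $T$ is a hyperperiod, then $Kd_f$ is an integer, so $\int_0^Kg_f(\|vd_f-p_f\|)\,dv\leq2K\int_0^\infty g_f$. By~\eqref{eq:jensen} and~\eqref{eq:g}, $K\sum_k\Pi_k$ is then at most twice the right-hand side of~\eqref{eq:sum}.

\textbf{Step 4 (one pair of cells):} We show that, for every $k$,
\begin{equation}\label{eq:missing}
\P(R_k>b)\leq\frac{1+O(\alpha)}{2x\sqrt{2\pi}}H\Pi_k+x^{-3}H+e^{-5x^2}.
\end{equation}
If $\Pi_k\leq x^{-3}$, this follows from~\eqref{eq:cell} by Markov's inequality. Otherwise, $\sum_{f\text{ light}}w_fz_{f,k}^2\leq x^{-2}\log x$. Call a flow \emph{regular} if it is light, $d_f\leq\alpha$ and $z_{f,k}\leq\alpha$. The flows that are not regular have weight at most
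\[
\alpha+\frac d\alpha+\frac{\log x}{\alpha^2x^2}=O(\alpha).
\]
For a regular flow, $q_f=\fr{kd_f}$ equals $1/2+O(\alpha)$. Call a regular flow \emph{silent} if it sends no packet in $I_0\cup I_k$, that is, if $U_f\in(d_f,q_f)\cup(q_f+d_f,1)$. This fails with probability $2d_f$.

Let $Q$ be the sum of $a_f^2/\alpha^2$ over the regular flows that are not silent. It is a sum of independent variables in $[0,1]$, and $\E Q\leq32x^3d\leq32x^{3/2}$. Since $e^y\leq1+2y$ on $[0,1]$, for large $x$,
\[
\P(Q>6x^2)\leq e^{2\E Q-6x^2}\leq e^{-5x^2}.
\]
On the event $\{Q\leq6x^2\}$, the set $S$ of silent flows has weight $1-O(\alpha)$.

Let $\mathcal G$ be the $\sigma$-field generated by $S$ and the phases of the flows outside $S$. For all $s\in I_0$ and $t\in I_k$, a silent flow sends exactly $\lfloor kd_f\rfloor+\xi_f$ packets in $[s,t)$, where $\xi_f=\ind{U_f<q_f}$. Hence
\[
Z:=\theta(R_k-b)=\zeta+\sum_{f\in S}a_f\xi_f
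\]
for some $\mathcal G$-measurable $\zeta$. Given $\mathcal G$, the $\xi_f$ are independent Bernoulli variables with parameters $1/2+O(\alpha)$. Because $a_f\leq\alpha$, this remains true after the conditional law is tilted by $e^Z$. Denote the tilted expectation by $\hat\E$. With $\psi(z)=e^{-z}\ind{z>0}$,
\[
\P(Z>0\mid\mathcal G)=\E[e^Z\mid\mathcal G]\;\hat\E\,\psi(Z).
\]
On $\{Q\leq6x^2\}$, the tilted variance of $Z$ is $v=4x^2(1-O(\alpha))$. The function $\psi$ has integral $1$, so its mean under any normal law of variance $v$ is at most $(2\pi v)^{-1/2}$. It has total variation $2$, so the Berry--Esseen inequality gives
\[
\hat\E\,\psi(Z)\leq\frac1{\sqrt{2\pi v}}+O\Big(\frac\alpha{\sqrt v}\Big)=\frac{1+O(\alpha)}{2x\sqrt{2\pi}}.
\]
Taking expectations and using~\eqref{eq:cell} proves~\eqref{eq:missing}.

\textbf{Step 5 (conclusion):} Insert~\eqref{eq:missing} in~\eqref{eq:union} and use~\eqref{eq:sum}:
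\[
\P(B_T>b)\leq\Big(\frac{1+O(\alpha)}{16x^2}+x^{-3}\Big)K^2H+K^2e^{-5x^2}.
\]
By~\eqref{eq:H}, the first term is $(1+O(\alpha))\,4N^2x^2e^{-2x^2-\Gamma}$. The second is absorbed in the error term, since $K^2\leq4N^2x^3$ and $\Gamma\leq2x^2$. This proves~\eqref{eq:sharp}. For a hyperperiod, the last part of Step~3 doubles the main term and nothing else changes.\qed
\end{proof}

We can now return to the setting of~\eqref{eq:source}.

\begin{corollary}[Equal periods]\label{cor:equal}
Assume model {\bf (A)} with equal periods. For all packet sizes and all $x\geq1$,
\[
\P(B>x\sigma)\leq8(1+Cx^{-1/2})\,x^2e^{-2x^2}.
\]
If the sizes are equal too, then $\P(B>x\sigma)\leq C'\sqrt n\,e^{-2x^2}$ for all $x>0$, where $C'$ is an absolute constant.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:sharp} with $N=1$. The second is trivial for $x<1$ if $C'\geq e^2$, and for $x\geq\sqrt n$ because $B\leq\ltot$. In between, Lemma~\ref{lem:one} gives $\Gamma(x)\geq16cx^4/n$. Apply Theorem~\ref{thm:sharp} and $x^2e^{-8cx^4/n}=O(\sqrt n)$.\qed
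\end{proof}

For $\ell\leq b<n\ell$ and $x=b/\sigma$, the right-hand side of~\eqref{eq:source} is at least $ne^{-2x^2}$, because $0\leq\frac j{n-1}-\frac1n\leq\frac jn$ for $1\leq j\leq n-1$. Hence, once $n$ exceeds an absolute constant, Corollary~\ref{cor:equal} improves~\eqref{eq:source} at all these levels.

\section{Tightness}\label{sec:tight}

Let $P^*(N,x)$ be the supremum of $\P(B_T>x\sigma)$ over all systems of type {\bf (A)} and all lifetimes with $\nu T=N$. Let $x^*(N,\varepsilon)=\inf\{x>0:P^*(N,x)\leq\varepsilon\}$. Thus $\sigma x^*(N,\varepsilon)$ is the best burst that can be guaranteed from $\sigma$ and $N$ alone.

The lower bounds use many small flows, and hence Gaussian limits. Below, $\beta,\beta_+,\beta_-$ are independent Brownian bridges, extended to $\mathbb R$ with period $1$. The increments of a bridge over two arcs $\mathcal A,\mathcal A'$ of $\mathbb R/\mathbb Z$ have covariance
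\begin{equation}\label{eq:cov}
|\mathcal A\cap\mathcal A'|-|\mathcal A|\,|\mathcal A'|.
\end{equation}
In particular, the law of the increments is invariant under rotations. We first record a crude estimate.

\begin{lemma}\label{lem:crude}
Let $G(z)=\sum_{i=1}^8c_i\beta_i(z_i)$, with fixed $c_i\in[-1,1]$ and $\beta_i\in\{\beta,\beta_+,\beta_-\}$. Suppose that $\Var G(z)\leq v$ on a set $\mathcal Z\subset\mathbb R^8$, where $1/5\leq v\leq1$. Then $\P(\sup_{\mathcal Z}G>y)=O(y^{40}e^{-y^2/(2v)})$ for $y\geq1$, with an absolute constant.
\end{lemma}

\begin{proof}
We may assume that $y$ is large. Round each $z_i$ to a grid of $\lceil y^5\rceil$ equally spaced points of the circle. By the reflection principle, the probability that some bridge oscillates by more than $1/y$ between two neighboring grid points is $O(y^5e^{-c'y^3})$ for some $c'>0$, which is negligible. Outside this event, rounding changes $G$ by at most $8/y$. It also changes the standard deviation by $O(y^{-5/2})$. Each of the $O(y^{40})$ rounded variables therefore exceeds $y-8/y$ with probability $O(e^{-y^2/(2v)})$.\qed
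\end{proof}

\begin{theorem}[Worst-case asymptotics]\label{thm:tight}
In model {\bf (A)}, the following hold.
\begin{enumerate}
\item For each fixed integer $N\geq1$, $P^*(N,x)\sim4N^2x^2e^{-2x^2}$ as $x\to\infty$.
\item The supremum of $\P(B>x\sigma)$ over all systems with equal periods is asymptotic to $8x^2e^{-2x^2}$ as $x\to\infty$.
\item For each fixed $\varepsilon\in(0,1)$, $x^*(N,\varepsilon)\sim\sqrt{\frac23\log N}$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:sharp} and Corollaries~\ref{cor:equal} and~\ref{cor:burst}. The lower bound in item~2 follows from~\eqref{eq:kuiper}, by taking identical flows and $n\to\infty$. Steps~1--3 prove the lower bound in item~1, and Step~4 that in item~3.

\textbf{Step 1 (two drifting clocks):} Put $\eta=x^{-3/2}$ and $\nu_\pm=1\pm\eta$. Take unit packets, $n/2$ flows of each period $1/\nu_\pm$, and $T=N$. Then $\nu=1$. Letting $n\to\infty$, Donsker's theorem gives $P^*(N,x)\geq\P(\sup_{0\leq s\leq t\leq N}Y(s,t)>x)$, where
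\[
Y(s,t)=\frac1{\sqrt2}\sum_\pm\big(\beta_\pm(\nu_\pm t)-\beta_\pm(\nu_\pm s)\big).
\]
Note that $\Var Y(s,t)\leq1/4$. Fix an integer $L\geq100$. For integers $i,j\geq0$ with $i/(L-1)\leq N-j-1/2-2/L$, define the region
\[
\mathcal D_{i,j}=\Big\{(s,t):\ 0\leq s-\frac i{L-1}\leq\frac1L,\quad\Big|t-s-j-\frac12\Big|\leq\frac1L\Big\}.
\]
These regions lie in $\{0\leq s\leq t\leq N\}$, and their number is at least
\begin{equation}\label{eq:count}
(L-1)\sum_{j=0}^{N-1}\Big(N-j-\frac12-\frac2L\Big)=(L-1)\Big(\frac{N^2}2-\frac{2N}L\Big).
\end{equation}
We let $x\to\infty$ with $N$ and $L$ fixed. On $\mathcal D_{i,j}$, the two terms of $Y$ are increments over the arcs $[\nu_\pm s,\nu_\pm t-j]$. For large $x$, these arcs have lengths in $[0.4,0.6]$.

\textbf{Step 2 (one region):} Let $S$ and $S_0$ be the suprema over $\mathcal D_{i,j}$ of $Y(s,t)$ and of $\beta(t)-\beta(s)$, respectively. The arcs whose length is within $1/L$ of $1/2$ are covered by $L$ rotations of $\mathcal D_{i,j}$. Over any other arc, the increment of $\beta$ has variance at most $1/4-L^{-2}$. By~\eqref{eq:kuiper}, Lemma~\ref{lem:crude} and the union bound,
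\begin{equation}\label{eq:S0}
\P(S_0>y)\geq(8/L-o(1))\,y^2e^{-2y^2}\qquad(y\to\infty).
\end{equation}

Take $(s,t),(s',t')\in\mathcal D_{i,j}$, and put $u=t-s$ and $u'=t'-s'$. By~\eqref{eq:cov}, the covariance of $Y(s,t)$ and $Y(s',t')$ is
\[
\big[\min(t,t')-\max(s,s')-j-(u-j)(u'-j)\big]-\eta^2uu'.
\]
The bracket is the covariance of the corresponding increments of $\beta$. So, if $Z$ is an independent standard normal variable, the processes $Y(s,t)+\eta(t-s)Z$ and $\beta(t)-\beta(s)$ have the same law on $\mathcal D_{i,j}$. With $\Delta=\eta N|Z|$, this gives
\[
\P(S_0>x+x^{-5/4})\leq\P(S>x)+\P(\Delta>1)+\P(S>x-\Delta,\ x^{-5/4}<\Delta\leq1).
\]
The second term on the right is at most $2e^{-x^3/(2N^2)}$. For the third, condition on $Z$ and apply Lemma~\ref{lem:crude}. As $4x\Delta\leq|Z|$ for large $x$, this term is at most
\[
O(x^{40}e^{-2x^2})\,\E\big[e^{|Z|}\ind{|Z|>x^{1/4}/N}\big]=o(e^{-2x^2}).
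\]
Since $(x+x^{-5/4})^2=x^2+o(1)$, \eqref{eq:S0} yields
\begin{equation}\label{eq:S}
\P(S>x)\geq(8/L-o(1))\,x^2e^{-2x^2}.
\end{equation}

\textbf{Step 3 (two regions):} Consider two arcs with lengths in $[0.4,0.6]$ whose left endpoints are at circular distance $\rho$, say at $0$ and $\rho\leq1/2$. The first contains $(0,0.4)$ and the second misses $(\rho-0.4,\rho)$. Their symmetric difference thus has length at least $\min(\rho,0.3)\geq\rho/2$. By reflection, the same holds for right endpoints. By~\eqref{eq:cov}, the difference of the two bridge increments has variance
\[
|\mathcal A\triangle\mathcal A'|-(|\mathcal A|-|\mathcal A'|)^2\geq0.8\,|\mathcal A\triangle\mathcal A'|\geq0.4\rho.
\]

Now let $(s,t)$ and $(s',t')$ lie in different regions. Put $z=s-s'$ if their indices $i$ differ, and $z=t-t'$ otherwise. In both cases $L^{-2}\leq|z|\leq N$. For large $x$,
\[
\Var\big(Y(s,t)-Y(s',t')\big)\geq0.2\big(\|\nu_+z\|+\|\nu_-z\|\big)\geq0.2\,\|2\eta z\|\geq0.4\,\eta L^{-2}.
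\]
Hence $\Var(Y(s,t)+Y(s',t'))\leq1-0.4\,\eta L^{-2}$. Apply Lemma~\ref{lem:crude} to this sum at level $2x$. The probability that $Y$ exceeds $x$ in both regions is
\[
O\big(x^{40}e^{-2x^2-0.8\sqrt x/L^2}\big)=o(e^{-2x^2}).
\]
The number of regions does not depend on $x$. Bonferroni's inequality, \eqref{eq:count} and~\eqref{eq:S} therefore give
\[
\liminf_{x\to\infty}\frac{P^*(N,x)}{x^2e^{-2x^2}}\geq\frac{8(L-1)}L\Big(\frac{N^2}2-\frac{2N}L\Big).
\]
Letting $L\to\infty$ proves item~1.

\textbf{Step 4 (long lifetimes):} For large $N$, Bertrand's postulate gives a prime $q\in[N/3,N-1]$. Take unit packets and $n/q$ flows of each period $1/k$, $k\in\Nats_q$. Then $\nu=(q+1)/2$, so $T=N/\nu\geq2$. As $X$ has period $1$, $B_T$ is at least the range of the values $X(i/q)$, $0\leq i<q$. For $i\neq j$, the numbers $k(i-j)$ run over all residues modulo $q$. Hence
\[
\frac{\Var\big(X(i/q)-X(j/q)\big)}{\sigma^2}=\frac1q\sum_{k=0}^{q-1}\frac kq\Big(1-\frac kq\Big)=\frac{1-q^{-2}}6.
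\]
These variances determine all covariances of the differences. By the central limit theorem, as $n\to\infty$, the range divided by $\sigma$ converges in law to the range of $q$ independent centered normal variables of variance $(1-q^{-2})/12$. As $q\to\infty$, the ratio of the latter range to $2\sqrt{(2\log q)/12}=\sqrt{\frac23\log q}$ tends to $1$ in probability. Since $\log q\sim\log N$, item~3 follows.\qed
\end{proof}

The system in Step~1 has equal packets and only two periods, which are nearly equal. A slight clock drift is thus asymptotically the worst form of heterogeneity in the regime of item~1.

\section{Numerical Evaluation}\label{sec:num}

Since we do not evaluate $C$, Theorem~\ref{thm:closed} is the statement to use for dimensioning. The table lists values of $x$ at which its bound, with $\Gamma$ dropped, is below $10^{-7}$. They are valid for any number of flows, any sizes and any periods.
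\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{c|ccccc}
$N$ & $1$ & $10^3$ & $10^6$ & $10^9$ & $10^{12}$\\\hline
$x$ & $3.57$ & $4.39$ & $4.90$ & $5.37$ & $5.79$
\end{tabular}
\end{center}

For example, take $3000$ flows with unit packets and pairwise distinct periods of at least one millisecond, over a lifetime of $30$ years. Then $N\leq10^{12}$, and a burst of $318$ packets is exceeded with probability below $10^{-7}$. The grouping method of~\cite{TBL}, which does not use the lifetime, gives $3000$.

For $N=1$, the value $3.57$ is within $12\%$ of the value $3.20$ that~\eqref{eq:kuiper} shows to be necessary for many identical flows. For identical flows at this violation probability, however, the closed form overtakes~\eqref{eq:source} only from about $n=10^4$. Smaller homogeneous systems are better served by \cite[Theorems~1 and~2]{TBL} or by~\cite{Stephens}.

\section{Conclusion}

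We bounded the lifetime burstiness of periodic flows with independent uniform phases, without any restriction on periods or packet sizes. The bounds identify the worst case in two regimes: the tail $4N^2x^2e^{-2x^2}$ for fixed integer $N$ and large $x$, and the burst $\sigma\sqrt{(2/3)\log N}$ for a fixed violation probability and large $N$. On the event $\{B_T\leq b\}$, the aggregate obeys a token-bucket constraint with rate $r$ and burst $b$ throughout $[0,T]$, so deterministic network calculus applies to it.

Two questions remain open. One is to obtain a small explicit constant in Theorem~\ref{thm:sharp}. The other is to find the optimal burst when $\log N$ and $\log(1/\varepsilon)$ grow at the same rate.

\end{document}
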